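# Limits of Variance Reduction for Estimating the Spectral Density of Large Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many large matrices, such as the Hessian of an empirical loss, are averages of $n$ terms and can be examined only by multiplying one term at a time with a vector. Variance reduction is known to accelerate linear solves with such matrices by as much as $\sqrt n$, and it gives the same saving for one value of a smoothed spectral density. We show that this saving is lost for the density as a whole. Let the terms be symmetric $D\times D$ matrices of norm at most one. To resolve the density at scale $h$ on a window $[-w,w]$, with a small constant error, every adaptive randomized algorithm needs $\min\{h^{-2},nw/h\}$ products in the worst case, up to powers of $\log D$. This holds whenever $D\gtrsim w/h+\log n$ and $w/h\gtrsim\log D$, and we match it up to logarithms when $w\ge n^{-1/2}$. In the corresponding range of dimensions, Wasserstein error $\epsilon$ requires $\min\{\epsilon^{-2},n/\epsilon\}$ products up to powers of $\log D$, even for positive semidefinite terms. Unbiased estimators of the von Mises smoothed density of Adams et al. (2018) obey a similar limit on cost and variance.

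## 1 Introduction

The curvature of a statistical model is usually a sum over data. The Hessian is too large to store, and even one product with it requires a pass through the data set. A product with the contribution of a single datum, however, is cheap. Anyone who wants to see the eigenvalues of such a matrix must decide how to spend a budget of these cheap products.

Adams et al. (2018) gave one answer. They run the Chebyshev recursion with an independent mini-batch at each step, and combine it with randomized trace estimation and a von Mises kernel of concentration $\kappa$. This gives an unbiased estimate of the spectral density smoothed at scale $\kappa^{-1/2}$. Their variance bound grows exponentially with $\kappa$, and they discuss control variates and randomized truncation as ways to lower the variance. We ask how much any method could gain.

The case of exact products is well understood. Lanczos quadrature and Chebyshev moment matching reach Wasserstein error $\epsilon$ with $1/\epsilon$ products, up to logarithms (Chen et al., 2021; Braverman et al., 2022; Musco et al., 2025). Bhattacharjee et al. (2025) and Musco et al. (2025) proved matching lower bounds when $\epsilon$ is of order $1/D$, and Musco et al. (2026) proved one in large dimension. For an average of $n$ terms, these algorithms cost about $n/\epsilon$ cheap products.

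There is reason to hope for less. The control variates of Johnson and Zhang (2013), extended by Balamurugan and Bach (2016) and Jin and Sidford (2019), apply a resolvent at distance $h$ from the real axis with about $n+\sqrt n/h$ cheap products. One value of a Cauchy-smoothed density therefore has this cost. Musco et al. (2018) used stochastic solvers to accelerate spectral histograms on a geometric grid. It is natural to expect the entire density to cost about $n+\sqrt n/h$ as well, just as one Lanczos run serves every location at once.

Known lower bounds do not exclude this. Those for finite-sum optimization and monotone inclusions concern vector outputs and exhibit the $\sqrt n$ scaling (Woodworth and Srebro, 2016; Zhou, 2026). Zlokapa et al. (2026) proved that a hybrid of deterministic and randomized product formulas is optimal for Hamiltonian simulation, but in quantum models of computation. For the spectral density of a finite sum, the best bound we know is $1/\epsilon+\min\{n,\epsilon^{-2}\}$, obtained from the case $n=1$ and from scalar mean estimation.

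This paper makes three contributions, all for symmetric terms of norm at most one. First, we prove that resolution $h$ on a window $[-w,w]$, with a small constant error, requires
$$
\Omega\left(\frac1{\log^2D}\min\left\{\frac1{h^2},\frac{nw}{h\log D}\right\}\right)
$$
products, provided $D\gtrsim w/h+\log n$ and $w/h\gtrsim\log D$ (Theorem 3.1). For $h=1/n$ and $D$ a large polynomial in $n$, one value of the density thus costs at most about $n^{3/2}$ products, while the whole curve costs about $n^2$. Second, we match the bound within a factor $O(\log^4D)$ for every $w\ge n^{-1/2}$ (Theorem 4.1). In that range, variance reduction saves a factor $w$ over full passes and essentially nothing more. Third, we deduce limits for Wasserstein estimation and for unbiased von Mises estimation (Section 5).

The lower bound is the main result, and it uses several familiar tools. The conditioning argument for Gaussian matrices follows Simchowitz et al. (2018). Moment-matched Chebyshev nodes were used for spectrum estimation by Kong and Valiant (2017). Our second-moment calculation combines ideas from spiked matrices (Perry et al., 2018) and Gaussian mixtures (Wu and Yang, 2020). Dividing an adaptive sensing budget among many bits follows Arias-Castro et al. (2013), and our perturbation estimate is of the relative kind studied by Jirak and Wahl (2020). What is new is an instance whose average retains fine spectral information that its individual terms conceal.

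## 2 Problem Formulation

The input consists of real symmetric matrices $A_1,\dots,A_n\in\mathbb R^{D\times D}$ with spectral norms $\|A_i\|\le1$. The matrix of interest and its spectral measure are
$$
A=\frac1n\sum_{i=1}^nA_i,\qquad \psi=\frac1D\sum_{a=1}^D\delta_{\lambda_a(A)}.
$$
A *query* is a pair $(i,x)$ with $x\in\mathbb R^D$, and its answer is exactly $A_ix$. An algorithm may be randomized and adaptive, may revisit terms, and has unlimited computation and memory. A mini-batch product costs one query per term in the batch.

Let $0<h\le w\le1$. Call a function $f$ *admissible* if $|f|\le1$, its Lipschitz constant is at most $1/h$, and it vanishes outside $[-w,w]$. For a signed measure $\mu$, define
$$
\|\mu\|_{h,w}=\sup_{f\text{ admissible}}\int f\,d\mu .
$$
One can view $\|\hat\psi-\psi\|_{h,w}$ as the total error of a histogram with soft bins of width $h$. It is at most the total variation norm of $\hat\psi-\psi$ on the window. For probability measures it is also at most $W_1(\hat\psi,\psi)/h$, where $W_1$ is the Wasserstein distance. A lower bound for this error therefore applies to both of the usual criteria.

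A *GOE matrix* is $W=(G+G^{\mathsf T})/\sqrt{2D}$, where $G$ has independent standard normal entries. For a fixed symmetric $R$, the Chevet–Gordon inequality gives $\mathbb E\|RGR\|\le2\|R\|\|R\|_F$. Also, an $L$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. Both facts appear in Halko et al. (2011, Propositions 10.1 and 10.3). Together they give
$$
\mathbb P\left(\|RWR\|>\sqrt{8/D}\,\|R\|\|R\|_F+t\right)\le\exp\left(-\frac{Dt^2}{4\|R\|^4}\right).\tag{2.1}
$$

## 3 Lower Bounds from Gaussian Finite Sums

Throughout this section we assume that, for a sufficiently large absolute constant $C_0$,
$$
D\ge C_0(w/h+\log n),\qquad w/h\ge C_0\log D.\tag{3.1}
$$

We will hide independent bits in a matrix $M$, one in each of many spectral bands, and add independent Gaussian noise to form each term. The noise remaining in the average can have norm $s$ much larger than $h$. However, because the spectrum of $M$ is spread over a width $w$, its eigenvalues move by only about $s^2/w$, so the bits survive. The algorithm, meanwhile, meets fresh noise in every new direction that it queries, and must pay for each band separately.

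### 3.1 Constructing the Instance

Let $k$ be the smallest multiple of $12$ with $2^k\ge10D$, so that $k\asymp\log D$. Set
$$
\rho=3kh,\qquad J=\left\lfloor\frac{w}{3\rho}\right\rfloor,\qquad c_j=-\frac w2+3\rho\left(j-\frac12\right)\quad(1\le j\le J).
$$
By (3.1), $J\ge1$, and hence $w/6\le J\rho\le w/3$. The *bands* $[c_j-\rho,c_j+\rho]$ lie in $[-w/2,w/2]$. Bands $j$ and $l$ are at distance at least $\rho|j-l|$.

Split $\mathbb R^D$ into coordinate subspaces $E_1,\dots,E_J$ of dimension $d=\lfloor D/J\rfloor$ or $d+1$, with projectors $P_j$. Put $m=\lfloor d/2\rfloor$. Since $D/J\ge9C_0k$,
$$
\frac D{2J}\le d<d+1\le\frac{2D}J,\qquad m\ge\frac D{6J}\ge C_0k.\tag{3.2}
$$

Write $y_r=\cos(r\pi/k)$. For $b\in\{0,1\}$, let $\nu_b$ be the law of $y_{2\ell+b}$ with $\ell$ uniform on $\{0,\dots,k-1\}$. Summing roots of unity shows that the Chebyshev polynomials of degrees $1,\dots,k-1$ have mean zero under both laws. Thus $\nu_0$ and $\nu_1$ have the same moments of all orders below $k$. If $0<r<k$ has parity $b$, then $\nu_b(\{y_r\})=2/k$.

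Independently for each $j$, draw the following:

- a uniform bit $b_j$;
- independent scalars $\xi_{j1},\dots,\xi_{jm}\sim\nu_{b_j}$;
- an independent, uniformly distributed orthonormal system $u_{j1},\dots,u_{jm}$ in $E_j$.

With independent GOE matrices $W_1,\dots,W_n$, define
$$
B_j=\sum_{a=1}^m\xi_{ja}u_{ja}u_{ja}^{\mathsf T},\qquad M=\sum_{j=1}^J(c_jP_j+\rho B_j),\qquad A_i=M+\sigma W_i,
$$
where
$$
\sigma^2=\min\left\{\frac1{36},\frac{nhw}{20000\,k}\right\}.\tag{3.3}
$$
Then $A=M+sW$, where $W$ is a GOE matrix independent of $M$ and $s^2=\sigma^2/n\le hw/(20000k)$.

### 3.2 Reading the Bits from the Spectrum

Call the points $z_{jr}=c_j+\rho y_r$ with $k/6<r\le k/3$ *marked*. For these $r$, the nodes $y_{r\pm1}$ are at distance at least $\pi/(2k)$ from $y_r$, and $y_r\ge1/2$. Consequently, marked points are at least $4h$ apart. Moreover, every eigenvalue of $M$ either equals a given marked point or is at least $4h$ away from it.

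Let $\chi(u)=\min\{1,(2-|u|)_+\}$ and define
$$
f_j(\lambda)=\sum_{k/6<r\le k/3}(-1)^r\chi\left(\frac{\lambda-z_{jr}}h\right).
$$
The bumps do not overlap, so every sum $\sum_j\varepsilon_jf_j$ with $\varepsilon_j\in\{-1,0,1\}$ is admissible.

**Lemma 3.1.** *With probability at least $0.99$, all $\|A_i\|\le1$ and*
$$
(-1)^{b_j}\int f_j\,d\psi\ge\frac1{72J}\qquad\text{for every }j.
$$

*Proof.* Taking $R=I$ and $t=1/6$ in (2.1) shows that all $\|W_i\|\le3$, except with probability $ne^{-D/144}$. In that case $\|A_i\|\le w/2+3\sigma\le1$.

Now condition on $M$, fix a marked point $z$, and set $R=(|M-zI|+hI)^{-1/2}$. Then $\|R\|^2\le1/h$. Summing over the band containing $z$ and then over the others gives
$$
\frac{\|R\|_F^2}D\le\frac2J\left(\frac1h+\frac2\rho\sum_{l=1}^J\frac1l\right)\le\frac{10k}{J\rho}\le\frac{60k}w,
$$
where we used $1+\log J\le k$. It follows that
$$
s\sqrt{8/D}\,\|R\|\|R\|_F\le\sqrt{480/20000}<1/6.
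$$
By (2.1) with $t=1/(6s)$, we have $\|sRWR\|<1/3$ except with probability
$$
\exp\left(-\frac{Dh^2}{144s^2}\right)\le e^{-100k}.
$$

Suppose this norm bound holds, and let $h\le|z'-z|\le2h$. Each eigenvalue $\lambda$ of $M$ has $|\lambda-z|=0$ or $|\lambda-z|\ge4h$. In both cases,
$$
|\lambda-z'|\ge\tfrac13(|\lambda-z|+h).
$$
All eigenvalues of $R(M-z'I)R$ therefore have modulus at least $1/3$. Hence $R(M+tsW-z'I)R$ is invertible for every $t\in[0,1]$.

As $t$ moves from $0$ to $1$, no eigenvalue of $M+tsW$ enters the set $\{z':h\le|z'-z|\le2h\}$. By continuity of eigenvalues, $\operatorname{tr}\chi((A-zI)/h)$ equals the multiplicity of $z$ in $M$.

There are at most $D$ marked points. Except with probability $De^{-100k}$, we therefore have
$$
\int f_j\,d\psi=(-1)^{b_j}Z_j/D\qquad\text{for all }j,
$$
where $Z_j$ counts the indices $a$ for which $c_j+\rho\xi_{ja}$ is marked. Each band has $k/12$ marked points of each parity, so $Z_j$ is binomial with parameters $m$ and $1/6$. Chernoff's bound gives $Z_j\ge m/12$ except with probability $e^{-m/48}$. By (3.2), this implies $Z_j/D\ge1/(72J)$.

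The total failure probability is at most $ne^{-D/144}+De^{-100k}+De^{-m/48}$, which is below $0.01$ when $C_0$ is large. ∎

### 3.3 Bounding the Information in the Queries

We compare the finite sum with a simpler *Gaussian oracle*. On input $x\in\mathbb R^D$, it returns
$$
Mx+\sigma g/\sqrt D,
$$
with a fresh $g\sim\mathcal N(0,I)$. The size of its noise does not depend on $x$.

**Lemma 3.2.** *An algorithm making at most $N$ queries to the terms $A_i$ can be simulated with at most $N$ unit-vector queries to the Gaussian oracle. The simulation preserves the joint law of the bits and the output.*

*Proof.* Condition on all the variables defining $M$ and on the algorithm's random seed. By linearity, we may orthonormalize the queries made to each term and discard redundant ones. Let $\Pi_i$ project onto the span of the queries made to $A_i$ so far, and put $\Pi_i^\perp=I-\Pi_i$.

Given the past, the matrices $\Pi_i^\perp W_i\Pi_i^\perp$ are independent, and each is distributed as the corresponding compression of a fresh GOE matrix $W'$. This follows by induction. For a fixed unit vector $x$ in the range of $\Pi_i^\perp$, orthogonal invariance and independence of the entries show that $\Pi_i^\perp W'x$ is independent of the compression of $W'$ to the part of that range orthogonal to $x$.

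The answer to the next query $(i,x)$ is
$$
A_ix=(A_i\Pi_i)^{\mathsf T}x+\Pi_i^\perp(Mx+\sigma W_ix).
$$
The first summand is determined by earlier answers. Since $W'x\sim\mathcal N(0,(I+xx^{\mathsf T})/D)$, the second has the conditional law of
$$
\Pi_i^\perp\left(Mx+\sigma g/\sqrt D+\sigma\omega x/\sqrt D\right),
$$
where $\omega$ is an independent standard normal. One call to the Gaussian oracle and one private draw of $\omega$ generate this vector. ∎

The next lemma shows that a bit remains hidden until enough query energy has been spent in its subspace. Define
$$
\mathcal E=\frac{\sigma^2}{32J\rho^2}.
$$

**Lemma 3.3.** *Fix $j$. Suppose a procedure makes a bounded number of adaptive queries $x_t$ to the Gaussian oracle, and that $\sum_t\|P_jx_t\|^2\le\mathcal E$ on every run. Then it guesses $b_j$ incorrectly with probability at least $0.45$.*

*Proof.* Condition on the seed and on all $B_l$ with $l\ne j$. Pad with zero queries so that the number of queries is fixed. The matrix $\Sigma=\sum_tP_jx_tx_t^{\mathsf T}P_j$ satisfies $\Sigma\preceq\mathcal EP_j$. Append the columns of $(\mathcal EP_j-\Sigma)^{1/2}$ as extra queries. This can only add information, and it ensures that
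$$
\sum_tP_jx_tx_t^{\mathsf T}P_j=\mathcal EP_j\tag{3.4}
$$
on every run.

Let $\mathbb P_B$ be the law of the answers when $B_j=B$. For a symmetric $H$ supported on $E_j$, the likelihood ratio of $\mathbb P_{B+H}$ to $\mathbb P_B$ is
$$
L_H=\exp\left(\sum_t\left[\frac{\rho\sqrt D}\sigma\langle Hx_t,g_t\rangle-\frac{\rho^2D}{2\sigma^2}\|Hx_t\|^2\right]\right),
$$
where the $g_t$ are the standardized residuals under $\mathbb P_B$. By (3.4),
$$
L_HL_{H'}=L_{H+H'}\,e^{\beta\operatorname{tr}(HH')},\qquad\beta=\frac{\rho^2D\mathcal E}{\sigma^2}=\frac D{32J}.
$$
Likelihood ratios have mean one. Thus, despite adaptivity,
$$
\mathbb E_B[L_HL_{H'}]=e^{\beta\operatorname{tr}(HH')}.\tag{3.5}
$$

We pass from $b_j=0$ to $b_j=1$ by changing the law of one $\xi_{ja}$ at a time. At step $a$, condition on the other $m-1$ scalars and vectors, and let $B$ be their contribution to $B_j$. The remaining vector $u$ is uniform on the unit sphere of a subspace of dimension
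$$
p\ge d-m+1\ge D/(4J).
$$
The two conditional laws of the answers have densities
$$
L^{(b)}=\mathbb E_{\xi\sim\nu_b,\,u}\,L_{\xi uu^{\mathsf T}},\qquad b\in\{0,1\},
$$
with respect to $\mathbb P_B$. If $u'$ is an independent copy of $u$, then
$$
\mathbb E\langle u,u'\rangle^{2q}=\frac{(2q-1)!!}{p(p+2)\cdots(p+2q-2)}\le\frac{2^qq!}{p^q}.
$$
We expand the exponential in (3.5) and use moment matching, together with $2\beta/p\le1/4$:
$$
\begin{aligned}
\mathbb E_B\left(L^{(0)}-L^{(1)}\right)^2
&=\sum_{q\ge0}\left(\int\xi^q\,d(\nu_0-\nu_1)\right)^2\frac{\beta^q}{q!}\,\mathbb E\langle u,u'\rangle^{2q}\\
&\le4\sum_{q\ge k}4^{-q}=\frac{16}3\,4^{-k}.
\end{aligned}
$$
By Cauchy–Schwarz, this step changes the law of the answers by at most $2^{1-k}$ in total variation distance. The same holds after averaging over the conditioning.

There are $m\le D/2$ steps, so the laws under $b_j=0$ and $b_j=1$ are at distance at most $D2^{-k}\le0.1$. Every test errs with probability at least $(1-0.1)/2$. ∎

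We can now add up the cost of the bands.

**Theorem 3.1.** *Let $0<h\le w\le1$ and assume (3.1). Suppose an algorithm makes at most $N$ queries and, for every input, returns a signed measure $\hat\psi$ satisfying $\|\hat\psi-\psi\|_{h,w}\le10^{-4}$ with probability at least $2/3$. Then, for an absolute constant $c_0>0$,*
$$
N\ge\frac{c_0}{\log^2D}\min\left\{\frac1{h^2},\frac{nw}{h\log D}\right\}.
$$

*Proof.* Run the algorithm on the instance of Section 3.1. On an instance that violates the norm bound, stop it after $N$ queries if necessary. Set $\hat b_j=0$ if $\int f_j\,d\hat\psi>0$, and $\hat b_j=1$ otherwise. Let $X$ be the number of incorrect bits.

On the event of Lemma 3.1, each incorrect bit has $|\int f_j\,d(\hat\psi-\psi)|\ge1/(72J)$. Signed sums of the $f_j$ are admissible, so
$$
X\le72J\,\|\hat\psi-\psi\|_{h,w}.
$$
With probability at least $2/3-0.01$, this gives $X\le0.01J$. Hence $\mathbb EX\le0.36J$.

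By Lemma 3.2, the same expectation is attained with at most $N$ unit-vector queries to the Gaussian oracle. In that simulation, let $e_j=\sum_t\|P_jx_t\|^2$, so that $\sum_je_j\le N$.

For a fixed $j$, modify the simulation to halt and guess zero just before its energy in $E_j$ would exceed $\mathcal E$. The modified guess equals $\hat b_j$ whenever $e_j\le\mathcal E$. Lemma 3.3 and Markov's inequality give
$$
\mathbb P(\hat b_j\ne b_j)\ge0.45-\mathbb P(e_j>\mathcal E)\ge0.45-\mathbb Ee_j/\mathcal E.
$$
Summing over $j$ yields $0.36J\ge0.45J-N/\mathcal E$. Therefore
$$
N\ge0.09\,J\mathcal E=\frac{\sigma^2}{3200\,k^2h^2}.
$$
Substituting (3.3) and $k\asymp\log D$ completes the proof. ∎

## 4 Periodogram Estimation of the Spectral Density

We now show that both terms of the lower bound are essentially attainable. The ingredients are known: estimating a density of states from a time evolution (Hams and De Raedt, 2000), evolving under one random term at a time (Campbell, 2019), and variance-reduced linear solvers (Balamurugan and Bach, 2016; Jin and Sidford, 2019). We give an analysis in our error measure.

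In this section, $\hat A$ denotes an independently and uniformly chosen term. A product with a complex vector costs two queries. Both estimators have the following form.

> **Algorithm 1: Periodogram Estimation**
>
> 1. Draw $x_0$ uniformly from the unit sphere of $\mathbb C^D$.
> 2. For $t=0,\dots,T-2$, set $x_{t+1}=\mathrm{Step}(x_t)$.
> 3. Form $p(\theta)=\frac1{2\pi T}\left\|\sum_{t=0}^{T-1}e^{-\mathrm it\theta}x_t\right\|^2$ on $[-\pi,\pi)$, and normalize it to integrate to one.
> 4. Return the law $\hat\psi$ of $\mathrm{Decode}(\Theta)$, where $\Theta\sim p$.

We analyze ideal unitary steps and then approximate them. If $\tilde x_t$ approximates a unit vector $x_t$ for each $t$, Parseval's identity and Cauchy–Schwarz show that the normalized periodograms satisfy
$$
\|\tilde p-p\|_{L^1}\le2\zeta(2+\zeta),\qquad\zeta^2=\frac1T\sum_t\|\tilde x_t-x_t\|^2.\tag{4.1}
$$
Let $v_a$ be orthonormal eigenvectors of $A$. For the ideal trajectory, define
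$$
\bar\psi=\frac1T\sum_{t=0}^{T-1}\sum_{a=1}^D|v_a^*x_t|^2\,\delta_{\lambda_a}.
$$

**Lemma 4.1.** *Let $U=e^{\mathrm i\varphi(A)}$ for a real function $\varphi$. Suppose the $x_t$ are random unit vectors with $\mathbb E\|x_{t+\ell}-U^\ell x_t\|^2\le\gamma_0\ell$ whenever $0\le t\le t+\ell<T$. Put $\gamma=\gamma_0+2/T$. Given the trajectory, one can couple $\Theta\sim p$ and $\Lambda\sim\bar\psi$ so that the circular distance $\Delta$ between $\Theta$ and $\varphi(\Lambda)$ satisfies, for every $r>0$,*
$$
\mathbb P(\Delta\ge r)\le\frac{2\pi\gamma}r,\qquad\mathbb E\min\{2,\Delta/r\}\le4\sqrt{\frac{\pi\gamma}r}.
$$
*Here probabilities and expectations also average over the trajectory.*

*Proof.* Give the pair $(\Theta,a)$ the density $|v_a^*\sum_te^{-\mathrm it\theta}x_t|^2/(2\pi T)$, and set $\Lambda=\lambda_a$. By Parseval's identity, the marginals are as required. Extend $x_t$ by zero outside $0\le t<T$. Parseval's identity also gives
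$$
\mathbb E[2-2\cos(\ell\Delta)]=\frac1T\sum_{t\in\mathbb Z}\mathbb E\|x_{t+\ell}-U^\ell x_t\|^2\le\gamma\ell,
$$
since at most $2\ell$ summands contain exactly one nonzero vector.

We may assume $r\le\pi$. Average this inequality over $1\le\ell\le Q=\lceil2\pi/r\rceil$. When $\Delta\ge r$,
$$
\left|\sum_{\ell=1}^Q\cos(\ell\Delta)\right|\le\frac1{\sin(\Delta/2)}\le\frac Q2,
$$
so the average of $2-2\cos(\ell\Delta)$ is at least one. Thus $\mathbb P(\Delta\ge r)\le\gamma(Q+1)/2\le2\pi\gamma/r$. The second claim follows by integrating $\mathbb P(\Delta\ge ru)\le\sqrt{2\pi\gamma/(ru)}$ over $0<u<2$. ∎

**Lemma 4.2.** *If each $x_t$ is uniform on the unit sphere, then $\mathbb EW_1(\bar\psi,\psi)\le2/\sqrt D$. If also $0<\eta<1$ and $D\ge3w/(\eta^3h)$, then $\mathbb E\|\bar\psi-\psi\|_{h,w}\le2\eta$.*

*Proof.* For a set $S$, the variable $\sum_{\lambda_a\in S}|v_a^*x_t|^2$ has mean $\psi(S)$ and variance $\psi(S)(1-\psi(S))/(D+1)$. Averaging over $t$ gives
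$$
\mathbb E|\bar\psi(S)-\psi(S)|\le\sqrt{\psi(S)/D}.
$$
Integrating over half-lines with endpoint in $[-1,1]$ proves the first claim.

For the second, divide the window into at most $3w/(\eta h)$ intervals of length at most $\eta h$. Replacing an admissible $f$ by its midpoint values changes $\int f\,d(\bar\psi-\psi)$ by at most $\eta$. By Cauchy–Schwarz, the expected sum of the errors on the intervals is at most $\sqrt{3w/(\eta hD)}\le\eta$. ∎

Both ideal trajectories below apply unitary matrices that are independent of $x_0$, so Lemma 4.2 applies to them.

### 4.1 Sampling One Term per Step

**Proposition 4.1.** *For $0<\tau\le1/2$, Algorithm 1 can be run with $O(\tau^{-2})$ queries so that*
$$
\mathbb E\|\hat\psi-\bar\psi\|_{h,w}=O\left(\sqrt{\tau/h}\right),\qquad\mathbb EW_1(\hat\psi,\bar\psi)=O(\tau\log(1/\tau)).
$$

*Proof.* Take the ideal step $x\mapsto e^{\mathrm i\tau\hat A}x$ and $T=\lceil\tau^{-2}\rceil$. Decode by clipping $\Theta/\tau$ to $[-1,1]$.

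Set $U=e^{\mathrm i\tau A}$ and $V=\mathbb Ee^{\mathrm i\tau\hat A}$. Both are contractions within $\tau^2/2$ of $I+\mathrm i\tau A$. Therefore
$$
\mathbb E\|x_{t+\ell}-U^\ell x_t\|^2=2-2\,\mathbb E\operatorname{Re}\langle U^\ell x_t,V^\ell x_t\rangle\le2\|U^\ell-V^\ell\|\le2\ell\tau^2.
$$
Lemma 4.1 applies with $\gamma\le4\tau^2$.

The decoded value is within $\Delta/\tau$ of $\Lambda$. This remains true if the shorter arc crosses $\pi$, because then $\Delta/\tau\ge2$. Taking $r=\tau h$ in Lemma 4.1 gives the first bound. Integrating its tail estimate gives $\mathbb E\Delta=O(\tau^2\log(1/\tau))$, and hence the second.

Finally, replace each exponential by its cubic Taylor polynomial. This costs six queries per step and has operator error at most $\tau^4/24$. The accumulated error is $O(\tau^2)$, which both bounds absorb by (4.1). ∎

### 4.2 Magnifying a Window with a Control Variate

**Proposition 4.2.** *Let $v=\max\{w,n^{-1/2}\}$ and $0<\eta<1$. Algorithm 1 can be run with $O_\eta\big((nv/h)\log(2v/h)\big)$ queries so that $\mathbb E\|\hat\psi-\bar\psi\|_{h,w}\le\eta$.*

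*Proof.* Take the ideal step to be the Cayley transform
$$
U=2v(vI-\mathrm iA)^{-1}-I=e^{2\mathrm i\arctan(A/v)},
$$
and decode by $v\tan(\Theta/2)$. For admissible $f$, the function $f(v\tan(\theta/2))$ vanishes when $|\theta|\ge\pi/2$ and is $(v/h)$-Lipschitz on the circle. Lemma 4.1, with $\gamma=2/T$ and $r=h/v$, gives expected error at most $\eta/2$ for some $T=O_\eta(v/h)$.

To implement a step, we solve $Sy=x$, where $S=vI-\mathrm iA$. Put $\hat S=vI-\mathrm i\hat A$ and $\alpha=v/8$. An *epoch* starts at $y=\bar y$, computes $S\bar y$ exactly, and performs $\lceil6/v^2\rceil$ updates
$$
y\leftarrow y-\alpha\left(\hat S(y-\bar y)+S\bar y-x\right).
$$
It costs $O(n+v^{-2})=O(n)$ queries.

Write $e=y-S^{-1}x$ and $\bar e=\bar y-S^{-1}x$. One update produces
$$
e^+=(I-\alpha S)e-\alpha(\hat S-S)(e-\bar e).
$$
The last term has conditional mean zero. Since $\|I-\alpha S\|^2\le1-2\alpha v+2\alpha^2$ and $\mathbb E(\hat A-A)^2\preceq I$,
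$$
\mathbb E\|e^+\|^2\le\left(1-\frac{3v^2}{16}\right)\mathbb E\|e\|^2+\frac{v^2}{32}\|\bar e\|^2.
$$
An epoch thus multiplies the mean squared error by at most $e^{-9/8}+1/6<1/2$.

Starting from zero, $q$ epochs approximate $Ux$ with root mean square error at most $2^{1-q/2}\|x\|$. By Minkowski's inequality, the root mean square error after any of the $T$ steps is at most $(1+2^{1-q/2})^T-1$. A choice $q=O(\log(2T/\eta))$ makes the expected error in (4.1) at most $\eta/2$. The total cost is $O(nTq)$. ∎

**Theorem 4.1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $0<h\le w\le1$ and $D\ge C_\eta w/h$, then expected error $\mathbb E\|\hat\psi-\psi\|_{h,w}\le\eta$ is attainable with at most*
$$
C_\eta\min\left\{\frac1{h^2},\frac{nv}h\log\frac{2v}h\right\}
$$
*queries, where $v=\max\{w,n^{-1/2}\}$.*

*Proof.* Use the cheaper of Proposition 4.1, with $\tau$ a small multiple of $\eta^2h$, and Proposition 4.2, with accuracy $\eta/2$. Add the error from Lemma 4.2, applied with $\eta/4$. ∎

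Take $\eta=10^{-4}/3$ and apply Markov's inequality. For $w\ge n^{-1/2}$, under (3.1) with $C_0$ large enough, Theorems 3.1 and 4.1 then agree within a factor $O(\log^4D)$.

## 5 Consequences for Wasserstein and Smoothed Estimates

We translate the lower bound into the two criteria used in earlier work. Here $c$ and $C$ denote suitable positive absolute constants.

**Corollary 5.1.** *Suppose $D\ge C(\epsilon^{-1}+\log n)$ and $\epsilon\log D\le c$. An algorithm that achieves $W_1(\hat\psi,\psi)\le\epsilon$ with probability $2/3$ on every input needs at least*
$$
\frac c{\log^2D}\min\left\{\frac1{\epsilon^2},\frac n{\epsilon\log D}\right\}
$$
*queries. This remains true if the terms are promised to satisfy $0\preceq A_i\preceq I$.*

*Proof.* Apply the algorithm to the terms $(I+A_i)/2$ and undo the affine map. The Wasserstein error is then at most $2\epsilon$. Use Theorem 3.1 with $w=1$ and $h=2\cdot10^4\epsilon$. ∎

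This is tight up to logarithms when also $D\ge C\epsilon^{-2}$. Full products attain $n/\epsilon$ up to logarithms (Musco et al., 2025, Theorem 5). Proposition 4.1 and Lemma 4.2, with $\tau\asymp\epsilon/\log(1/\epsilon)$, attain $O(\epsilon^{-2}\log^2(1/\epsilon))$. For $n=1$, the lower bound of Musco et al. (2026) is sharper than ours by logarithmic factors. Our gain is in the joint dependence on $n$ and $\epsilon$.

The smoothed density $\tilde\psi_\kappa$ of Adams et al. (2018) is the density of $\cos(\arccos\Lambda+\vartheta)$. Here $\Lambda\sim\psi$, and $\vartheta$ is independent with density proportional to $e^{\kappa\cos\vartheta}$ on $[-\pi,\pi]$.

**Corollary 5.2.** *Suppose $D\ge C(\sqrt\kappa+\log n)$ and $\log D\le c\sqrt\kappa$. Let $\hat\psi(\lambda)$ be unbiased for $\tilde\psi_\kappa(\lambda)$ on $[-1/2,1/2]$. Assume that, on every input, the expected number of queries for the entire curve is at most $\bar N$ and*
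$$
\int_{-1/2}^{1/2}\operatorname{Var}\hat\psi(\lambda)\,d\lambda\le\mathcal V<\infty.
$$
*Then*
$$
\bar N(1+\mathcal V)\ge\frac c{\log^2D}\min\left\{\kappa,\frac{n\sqrt\kappa}{\log D}\right\}.
$$

*Proof.* The inequalities $2\vartheta^2/\pi^2\le1-\cos\vartheta\le\vartheta^2/2$ imply $\mathbb E|\vartheta|=O(\kappa^{-1/2})$. For $h$ a sufficiently large constant multiple of $\kappa^{-1/2}$, it follows that $\|\tilde\psi_\kappa-\psi\|_{h,1/2}\le10^{-4}/2$.

Average $r=\lceil C(1+\mathcal V)\rceil$ independent runs. The expected $L^1$ error on the window is at most $\sqrt{\mathcal V/r}$, so this error is at most $10^{-4}/2$ with probability at least $5/6$. Stop if the runs would use more than $6r\bar N$ queries, which happens with probability at most $1/6$. Theorem 3.1 with $w=1/2$ applies to the resulting algorithm. ∎

No choice of proposal distribution, truncation rule or control variate can therefore reduce $\bar N(1+\mathcal V)$ below $\min\{\kappa,n\sqrt\kappa\}$ by more than these logarithmic factors. Theorem 4.1 reaches resolution $\kappa^{-1/2}$ at this cost, up to logarithms, although its estimates are not unbiased.

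## 6 Discussion

With exact products, one Krylov sequence gives the spectral density at every location. With a finite sum, the computation that makes one location cheap cannot be shared across the spectrum. In the range of dimensions covered here, and up to logarithms, the worst-case cost grows linearly with the width of the window from $w=n^{-1/2}$ onward, until it reaches the cost of plain sampling or of full passes.

Several questions remain. Our bounds do not match for windows narrower than $n^{-1/2}$. The lower bound weakens as $\log D$ grows, and we do not know whether extremely high dimension permits a real speedup. Finally, our hard terms have full rank. Models whose terms have rank one, such as generalized linear models, may admit faster estimators.

## References

R. P. Adams, J. Pennington, M. J. Johnson, J. Smith, Y. Ovadia, B. Patton and J. Saunderson (2018). Estimating the spectral density of large implicit matrices. arXiv:1802.03451.

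E. Arias-Castro, E. J. Candès and M. A. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59.

P. Balamurugan and F. Bach (2016). Stochastic variance reduction methods for saddle-point problems. *NeurIPS*.

R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco and A. Ray (2025). Improved spectral density estimation via explicit and implicit deflation. *SODA*. arXiv:2410.21690.

V. Braverman, A. Krishnan and C. Musco (2022). Sublinear time spectral density estimation. *STOC*.

E. Campbell (2019). Random compiler for fast Hamiltonian simulation. *Physical Review Letters* 123.

T. Chen, T. Trogdon and S. Ubaru (2021). Analysis of stochastic Lanczos quadrature for spectrum approximation. *ICML*.

N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

A. Hams and H. De Raedt (2000). Fast algorithm for finding the eigenvalue distribution of very large matrices. *Physical Review E* 62.

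Y. Jin and A. Sidford (2019). Principal component projection and regression in nearly linear time through asymmetric SVRG. *NeurIPS*. arXiv:1910.06517.

M. Jirak and M. Wahl (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proceedings of the AMS* 148.

R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

W. Kong and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff (2018). Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. *ITCS*. arXiv:1704.04163.

C. Musco, C. Musco, L. Rosenblatt and A. V. Singh (2025). Sharper bounds for Chebyshev moment matching, with applications. *COLT*. arXiv:2408.12385.

C. Musco, C. Musco, R. Shah, J. Urschel and N. West (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.

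A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics* 46.

M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Q. Zhou (2026). Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.

A. Zlokapa, R. R. Allen and A. W. Harrow (2026). Optimal lower bounds for Hamiltonian simulation. arXiv:2607.19852.
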